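# Sparse Learning of Transfer Operators for All Times: Sample Complexity Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer operators are estimated over a short time lag and then iterated to predict behavior over much longer times. Guarantees for this procedure typically deteriorate with the prediction horizon or with the mixing time, which is exponentially large in metastable systems. We remove both dependencies. For a smooth, uniformly elliptic, possibly non-reversible diffusion on a torus of volume $N$, a sparse kernel estimator built from $N^{3+\epsilon}\eta^{-2-\epsilon}$ snapshot pairs predicts the law of the process to total variation accuracy $\eta$, from every initial state and after every number of lags simultaneously. It also recovers the invariant density and, for reversible systems, all slow eigenvalues to relative accuracy. We prove that every method needs $N^3\eta^{-2}$ samples up to logarithmic factors. The analysis rests on a perturbation bound for Markov kernels that is uniform in time, with a condition number of sharp order $N^{3/2}$ up to logarithms.

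## 1. Introduction

The Koopman and Perron–Frobenius (PF) operators describe nonlinear stochastic dynamics through linear maps. Much of their appeal lies in extrapolation. A molecule may change conformation far too rarely for direct simulation, yet one hopes to learn its one-step operator from many short runs and read off the slow behavior from powers of that operator. This strategy has substantial empirical support (Trendelkamp-Schroer & Noé, 2016; Strahan et al., 2021).

Hou et al. (2023) learn sparse transfer operators and generators in a reproducing kernel Hilbert space (RKHS). They bound the absolute error of regularized operators, using independent samples or samples spaced according to a $\beta$-mixing rate. Their quadruple-well experiment, however, recovers metastable structure from hundreds of very short trajectories. Absolute one-step bounds cannot certify the slow kinetics of such a system, since the relevant eigenvalues are exponentially small in the barrier height. Later work gives sharper spectral rates and long-term forecasts (Kostic et al., 2023; 2024; 2025), but these bounds involve spectral gaps or related stability constants. Mixing also enters the time-uniform perturbation bounds of Mitrophanov (2005) and the long-time analysis of locally learned simulators by Crosskey & Maggioni (2017).

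Mixing can be avoided for certain *static* quantities of finite chains. If the entries of an $N$-state transition matrix change by a relative amount $\delta$, its invariant law changes by a relative amount $O(N\delta)$ (O'Cinneide, 1993; Thiede et al., 2015). In the work closest to ours, Cheng & Weare (2024) obtain relative accuracy for rare-event statistics of finite chains, such as mean passage times. Related perturbation bounds for the law at time $t$ grow with $t$ (Xue & Ye, 2008), and horizon-free results in reinforcement learning count episodes as long as the horizon (Li et al., 2021). To our knowledge, it has not been shown that polynomially many short runs determine the evolution of a metastable diffusion at all times.

This paper makes three contributions. (a) We prove perturbation bounds for Markov kernels that depend on neither the horizon nor the mixing time. (b) We give a sparse estimator that is accurate at all times with about $N^3$ snapshot pairs, where $N$ is the volume of the state space. (c) We prove that the exponent three is optimal, even for adaptive sampling.

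Section 2 fixes the setting. Sections 3 and 4 develop the perturbation theory. The estimator and the lower bound appear in Sections 5 and 6, followed by an example in Section 7. Proofs are in the appendices.

## 2. Diffusions and Local Markov Kernels

Let $\mathbb X=(\mathbb R/L\mathbb Z)^n$ for an integer $L\ge3$, and set $N=L^n$. Consider

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t, \tag{1}$$

where $b$ and the $n\times n$ matrix $\sigma$ are unknown.

**Assumption 1.** *For a fixed sequence $(A_i)_{i\ge0}$, we have $\sigma\sigma^\top\succeq A_0^{-1}I$, and all derivatives of $b$ and $\sigma$ of order $i$ are bounded by $A_i$.*

Fix a lag $\tau>0$. Constants denoted by $C$ may depend on $n$, $\tau$, $(A_i)$ and other parameters declared fixed, but never on $L$. Assumption 1 allows potential barriers of height proportional to $L$, and hence mixing times exponential in $L$.

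For a Markov kernel $P$ with density $p(x,y)$, we write $Pf$ for its Koopman action and $\mu P$ for its PF action. The norm $\|\cdot\|$ is the operator norm on bounded functions. Thus $\|P^t-P'^t\|$ is twice the largest total variation distance between the two $t$-step laws from a common starting point.

Partition $\mathbb X$ into $N$ unit cubes, called *cells*. Let $d(c,c')$ be the $\ell^\infty$ distance between the centers of two cells, and $d(x,y)$ the distance between the cells containing $x$ and $y$. For a Gaussian kernel with fixed bandwidth and coherence threshold, $N$ is also the order of the size of a saturated dictionary of states.

**Definition 1.** *Fix $a>0$. A Markov kernel with density $p$ is $a$-local if $p(x,y)\ge a$ whenever $d(x,y)\le1$. For a signed kernel with density $\xi$, put*

$$\|\xi\|_*:=\sup_{x,y}\,(8/a)^{d(x,y)}|\xi(x,y)|.$$

Under Assumption 1, the lag-$\tau$ kernel of (1) is $2a$-local for some $a$ independent of $L$; see Appendix F. If $P$ is $a$-local, then $P^L$ has density at least $a^L$. Hence $P$ is uniformly ergodic, with a unique invariant density $\pi$. Define

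$$\mathcal E(f):=\frac12\iint\pi(x)p(x,y)\big(f(x)-f(y)\big)^2\,\mathrm dx\,\mathrm dy,\qquad \lambda_i(P):=\inf_{\dim V=i+1}\ \sup_{0\ne f\in V}\frac{\mathcal E(f)}{\pi(f^2)},$$

where $V\subset L^2(\pi)$. For a reversible diffusion whose generator has eigenvalues $-\gamma_i$, we have $\lambda_i(P)=1-e^{-\tau\gamma_i}$.

## 3. Time Regularity of Transfer Operators

Our first result limits how quickly the law of the process can vary at late times. It is proven in Appendix A.

**Theorem 1.** *Let $\Lambda:=1152N/a^2$. Every $a$-local kernel satisfies*

$$\|P^{t+1}-P^t\|\le\frac{\Lambda}{t+1},\qquad t\ge0.$$

A system with $N$ cells therefore cannot keep time to a relative precision much better than $1/N$. The proof is inspired by the polygon argument of Dmitriev & Dynkin (1946) for eigenvalues of stochastic matrices. Norris et al. (2017) prove a bound of the same order for the probability of first hitting a given state at time $t$.

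## 4. Perturbation Bounds Uniform in Time

We begin with arbitrary perturbations. See Appendices B and C for the proof.

**Theorem 2.** *If $P$ and $P'$ are $a$-local, then*

$$\sup_{t\ge0}\|P'^t-P^t\|\le C\,N^{3/2}\log N\;\|P'-P\|_*,$$

*where $C$ depends only on $n$ and $a$.*

The exponent arises as follows. The influence of one cell on $P^tf$ is controlled by the crossings of a curve by the martingale $P^{t-s}f(X_s)$. The curve is the average of $P^{t-s}f$ near that cell. Theorem 1 lets us smooth it until it has about $N$ monotone pieces. Each piece contributes at most the fluctuation of the martingale during that piece, and the squared fluctuations have bounded sum. Each of the $N$ cells therefore contributes about $\sqrt N$.

Estimation errors in different cells are independent, and they partly cancel. The next result, proven in Appendix D, gains a factor of $\sqrt N$.

**Theorem 3.** *Let $P$ be $a$-local, with a density whose Lipschitz constant is at most a fixed number. Let $\xi_c$, one for each cell, be independent random signed kernels with $\xi_c(x,\cdot)=0$ for $x\notin c$. Suppose that $P'=P+\sum_c\xi_c$ is always an $a$-local Markov kernel and that, for some $0<\delta\le1/N$,*

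$$\|\xi_c\|_*\le\delta,\qquad\|\mathbb E\xi_c\|_*\le\delta^2 .$$

*Then, with probability at least $1-\delta^8$,*

$$\sup_{t\ge0}\|P'^t-P^t\|\le CN\delta\log^{3/2}(1/\delta).$$

Static quantities do not require this cancellation. The first part of the following result is a continuous-state version of O'Cinneide's theorem. Its proof is in Appendix E.

**Theorem 4.** *Let $P,P'$ be $a$-local and $\delta=\|P'-P\|_*$. Then $\pi'/\pi$ and all ratios $\lambda_i(P')/\lambda_i(P)$, $i\ge1$, lie in $[e^{-CN\delta},e^{CN\delta}]$.*

## 5. Sparse Learning from Short Trajectories

Let $P$ be the lag-$\tau$ kernel of (1). In each cell, draw $m$ independent uniform points $x_i$ and run (1) independently from each for time $\tau$. This yields $M=Nm$ snapshot pairs $(x_i,x_i^+)$.

Fix $\epsilon\in(0,1/4)$, and set $r=\lceil2n/\epsilon\rceil$ and $J=\lceil m^{1/r}\rceil$. Divide each cell into cubes of side $1/J$. Let $\mathcal H\subset L^2(\mathbb X)$ consist of the functions that are polynomials of degree less than $r$ in each variable on every such cube. This is an RKHS; call its kernel $\kappa$. Define

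$$\widetilde p(x,y):=\frac1m\sum_{i=1}^M\kappa(x,x_i)\kappa(y,x_i^+),\qquad \widehat p(x,y):=\frac{\max\{\widetilde p(x,y),0\}}{\int\max\{\widetilde p(x,z),0\}\,\mathrm dz}. \tag{2}$$

If the denominator vanishes, take $\widehat p(x,\cdot)$ uniform. The function $\widetilde p$ is $N$ times the empirical cross-covariance operator, viewed as an element of $\mathcal H\otimes\mathcal H$. Piecewise polynomial approximations of PF operators are classical; see Ding & Li (1991). Let $\widehat P$ be the kernel with density $\widehat p$. Our main result is proven in Appendix F.

**Theorem 5.** *Under Assumption 1, there is a constant $C$ with the following property. If $\eta:=CNm^{-1/2+\epsilon}\le1$, then with probability at least $1-1/m$:*

1. *$\sup_{t\ge0}\|\widehat P^t-P^t\|\le\eta$.*
2. *The ratios $\widehat\pi/\pi$ and $\lambda_i(\widehat P)/\lambda_i(P)$, $i\ge1$, all lie in $[e^{-\eta},e^{\eta}]$.*
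3. *The function $\widetilde p$, which determines $\widehat P$, has at most $CNm^{2\epsilon}$ nonzero coefficients in the local Legendre basis.*

Since $\epsilon$ is arbitrary, $CN^{3+\epsilon'}\eta^{-2-\epsilon'}$ pairs suffice for every fixed $\epsilon'>0$. The one-step error of (2) is about $m^{-1/2}$. Iterating the estimate indefinitely thus costs only a factor of about $N$.

## 6. A Matching Lower Bound

Consider any learner that chooses $M$ starting points adaptively and observes a complete path of duration $\tau$ from each. It may output an arbitrary sequence of kernels $(K_t)_{t\ge0}$.

**Theorem 6.** *For each $n\ge1$, there is a sequence $(A_i)$ for which the following holds for all large $L$ and all $0<\eta\le1/2$. If a learner achieves $\sup_t\|K_t-P^t\|\le\eta$ with probability at least $2/3$ for every diffusion satisfying Assumption 1, then*

$$M\ge\frac{N^3}{C\,\eta^2(\log N)^{3n+1}}.$$

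*Moreover, the exponent $3/2$ in Theorem 2 cannot be lowered.*

The proof in Appendix G constructs a stochastic clock. A row of wells makes the process circulate at a nearly constant rate, while a long flat stretch makes that rate sensitive to the drift. A change of about $N^{-3/2}$ in the drift reverses the phase after about $N$ revolutions, before noise has erased it.

## 7. Example: Low-Temperature Dynamics

Consider $\mathrm dY_t=b(Y_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t$ on the unit torus, with smooth $b$ and integer inverse temperature $\beta$. A periodic quadruple-well is one instance. The process $X_t=\beta Y_{t/\beta}$ satisfies Assumption 1 with $L=\beta$.

By Theorem 5, $\beta^{3n+o(1)}$ pairs at lag $\tau/\beta$ predict the law after any number of lags to any fixed accuracy. If $b=-\nabla V$, they also determine generator eigenvalues of size $e^{-\beta H}$, $H>0$, to relative accuracy. No reaction coordinate, knowledge of the wells, or nondegeneracy of critical points is required.

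**Remark 1.** *Restarts are essential. A single trajectory started in a well stays there for a time exponential in $\beta$. Until it leaves, it cannot distinguish drifts that differ only in another well.*

## 8. Conclusions

We have shown that learning a diffusion for all times requires $N^3\eta^{-2}$ snapshot pairs, up to arbitrarily small changes in the exponents, regardless of its mixing time. The upper bound uses smooth coefficients, a compact state space, and restarts throughout that space. The volume $N$ remains exponential in the dimension. Extensions to degenerate noise, and to dynamics concentrated near low-dimensional sets, are natural next steps.

## A. Proof of Theorem 1

Write $[g]_c$ for the average of $g$ over a cell $c$. Fix $f$ with $\|f\|_\infty\le1$, and put $u_t=P^tf$ and $v_t=u_{t+1}-u_t$. For $\theta\ge0$, define

$$g_t=v_t+\theta u_t,\qquad H_t=\|g_t\|_\infty,\qquad D_t(\theta)=H_t-H_{t+2}.$$

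Both $H_t$ and $\|v_t\|_\infty$ are nonincreasing in $t$. Since $g_{t+1}=Pg_t$, locality gives

$$\big|g_{t+1}(x)-a[g_t]_c\big|\le(1-a)H_t,\qquad x\in c. \tag{3}$$

By (3) at time $t+1$, there are a cell $c$ and a sign such that $\pm[g_{t+1}]_c\ge H_t-D_t/a$. Averaging (3) over this cell gives $\pm[g_t]_c\ge H_t-D_t/a^2$, with the same sign. Both numbers are at most $H_t$. As $H_t\ge\|v_t\|_\infty-\theta$, we obtain

$$\big|[v_{t+1}-v_t]_c+\theta[v_t]_c\big|\le D_t/a^2,\qquad\big|[v_t]_c\big|\ge\|v_t\|_\infty-2\theta-D_t/a^2. \tag{4}$$

Suppose that $4\Omega\le\|v_t\|_\infty<8\Omega$, so that $\Omega\le1/2$. Consider those $\theta\in[0,\Omega]$ for which $D_t(\theta)\le a^2\Omega^2/(4N)$. The second inequality in (4) gives $|[v_t]_c|\ge\Omega$. The first then confines $\theta$ to an interval of length at most $\Omega/(2N)$, determined by $c$. There are $N$ cells, so these $\theta$ have measure at most $\Omega/2$. Therefore

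$$\int_0^\Omega D_t(\theta)\,\mathrm d\theta\ge\frac{a^2\Omega^3}{8N}.$$

The times with $4\Omega\le\|v_t\|_\infty<8\Omega$ form an interval. On it, $H_t\le9\Omega$ for $\theta\le\Omega$, so the telescoping sum of $D_t(\theta)$ is at most $18\Omega$. The interval thus contains at most $144N/(a^2\Omega)$ times.

Given $t$ with $v_t\ne0$, sum this count over $\Omega=2^{i-2}\|v_t\|_\infty$, $i\ge0$. The corresponding intervals cover $0,\dots,t$. Hence $t+1\le1152N/(a^2\|v_t\|_\infty)$. ∎

## B. Perturbing a Single Cell

Throughout this appendix, $P$ is $a$-local.

### B.1. Local Oscillations

Let $c^*$ be the union of the cells within distance one of $c$, and let $\nu_c$ be the uniform law on $c^*$. Define

$$\omega_c(w):=\int_{c^*}|w-\nu_cw|\,\mathrm dy.$$

Following a shortest chain of adjacent cells from $c$ to $c'$ shows that

$$\mathbf 1_c\le a^{-d}P^d\mathbf 1_{c'},\qquad d=d(c,c'). \tag{5}$$

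Along that chain, $|[w]_{c_{i+1}}-[w]_{c_i}|\le\omega_{c_i}(w)$. Also, $\int_{c'}|w-[w]_{c'}|\le2\omega_{c'}(w)$. Thus

$$\int_{c'}\big|w-[w]_c\big|\le2\sum_{c'':\,d(c,c'')\le d(c,c')}\omega_{c''}(w).$$

Suppose that $\int\xi(x,y)\,\mathrm dy=0$ for all $x$, so that $\xi w=\xi(w-[w]_c)$. Multiply the last display by $(a/8)^{d(c,c')}$ and sum over $c'$. Since $\sum_{c'}2^{-d(c,c')}\le C$, we get

$$|\xi w(x)|\le C\|\xi\|_*\sum_{c'}(a/4)^{d(c,c')}\omega_{c'}(w),\qquad x\in c. \tag{6}$$

### B.2. Randomizing the Horizon

Given $\varsigma\in(0,1]$, let $k$ be the least integer $k\ge2$ with $128k\Lambda2^{-k}\le\varsigma$. Then $k\le C\log(N/\varsigma)$. Put

$$t_0=\lceil32k\Lambda\rceil,\qquad K=67k^2\Lambda .$$

For $t\ge t_0$ and $j\in\{k,2k\}$, define

$$h=\frac{t}{16k\Lambda}\ge2,\qquad R=\sum_{g\ge1}\frac1h\Big(1-\frac1h\Big)^{g-1}P^g,\qquad Q=Q_{t,j}=P^tR^j.$$

The identity $R=h^{-1}P+(1-h^{-1})PR$ implies

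$$\|(P-I)R\|\le2/h,\qquad PR\le2R\ \text{ as positive kernels}. \tag{7}$$

Primes denote the same objects built from $P'$.

**Lemma 1.** *Let $P'$ be $a$-local and $\Theta=\sup_s\|P'^s-P^s\|$. For every probability measure $\mu$ and every $t\ge t_0$,*

$$\|\mu(P'^t-P^t)\|_1\le3\max_{j\in\{k,2k\}}\|\mu(Q'_{t,j}-Q_{t,j})\|_1+\Theta/2.$$

*Proof.* Let $B_1=P^{\lfloor t/2\rfloor}(I-R^k)$ and $B_2=P^{\lceil t/2\rceil}(I-R^k)$. Then

$$P^t=2Q_{t,k}-Q_{t,2k}+B_1B_2 .$$

The kernel $R^k$ is a mixture of powers of $P$ with mean exponent $kh$. Hence $\|B_i'-B_i\|\le2\Theta$, and Theorem 1 gives $\|B_i\|,\|B_i'\|\le2kh\Lambda/t=1/8$. It follows that $\|B_1'B_2'-B_1B_2\|\le\Theta/2$. ∎

### B.3. A Crossing Inequality

Fix $t$ and $j$. Let $(X_s)$ be a chain with kernel $P$, and let $(I_s)$ be an independent countdown with $I_0\le t+j$. The countdown decreases by one at each step while $I_s>j$. When $1\le I_s\le j$, it decreases by one with probability $1/h$ and otherwise stays put. Let $T$ be the time at which it reaches zero.

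Write $\mathbb E_{i,\mu}$ for expectation when $I_0=i$ and $X_0\sim\mu$. If $i=t+j$, then $X_T$ has law $\mu Q$.

Call a sequence $w=(w_i)_{i\ge0}$ of bounded functions *regular* if its $k$-th forward differences in $i$ satisfy

$$\|\Delta^kw_i\|_\infty\le2(2/h)^k,\qquad i\ge j.$$

Put $Y_s=w_{I_s}(X_s)$. Its Doob decomposition is

$$Y_s=Y_0+\mathcal M_s+\sum_{s'<s}e(I_{s'},X_{s'}),\qquad e(i,x)=\mathbb E[Pw_{I_1}(x)\mid I_0=i]-w_i(x).$$

Let $\mathcal V=\sum_{s<T}|e(I_s,X_s)|$.

**Lemma 2.** *For every regular $w$, every cell $c$ and every initial condition,*

$$\mathbb E\sum_{s<T}\mathbf 1_c(X_s)\,\omega_c(w_{I_{s+1}})\le C\Big(\sqrt{K\,\mathbb E\mathcal M_T^2}+\mathbb E\mathcal V+\varsigma\Big).$$

*Proof.* Let $F(i)=\nu_cw_i$. The argument has three steps and uses a discrete form of Tanaka's formula.

• *Splitting $F$ into nearly monotone runs.* Divide $\{j+1,\dots,t+j\}$ into at most $4t/h+1$ intervals, each with at most $\lceil h/4\rceil$ elements. On each, Newton's forward difference formula writes $F(i)-F(i-1)$ as a polynomial of degree at most $k-2$, plus an error of at most

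$$(h/4)^{k-1}\cdot2(2/h)^k=2^{3-k}/h.$$

Split each interval into at most $k$ *runs* on which its polynomial does not change sign. Make each $i\in\{1,\dots,j\}$ a run by itself. There are at most $K$ runs.

For a run $\mathcal J$, let $\varsigma_{\mathcal J}$ be the smaller of the total positive and total negative parts of the increments $F(i)-F(i-1)$, $i\in\mathcal J$. Then

$$\sum_{\mathcal J}\varsigma_{\mathcal J}\le2^{3-k}t/h\le\varsigma. \tag{8}$$

• *Visits produce crossings.* Set $F_s=F(I_s)$. Let $\chi_s=1$ if $Y_s\ge F_{s+1}$, and $\chi_s=-1$ otherwise. Define the overshoot

$$Z_s=\max\{\chi_s(F_{s+1}-Y_{s+1}),0\}.$$

Condition on the history up to time $s$ and on $I_{s+1}$. If $X_s\in c$, then $X_{s+1}$ has density at least $a$ on $c^*$, where $w_{I_{s+1}}-F_{s+1}$ has mean zero. Therefore

$$\mathbb E\sum_{s<T}Z_s\ge\frac a2\,\mathbb E\sum_{s<T}\mathbf 1_c(X_s)\,\omega_c(w_{I_{s+1}}). \tag{9}$$

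• *Bounding the crossings in one run.* The times with $I_s\in\mathcal J$ form an interval $[\alpha,\beta)$ whose endpoints are stopping times. Write $\operatorname{osc}$ for oscillation over $[\alpha,\beta]$. We have the identity

$$2Z_s=|Y_{s+1}-F_{s+1}|-|Y_s-F_{s+1}|-\chi_s(Y_{s+1}-Y_s).$$

Let $s_1$ and $s_2$ be the first and last times in $[\alpha,\beta)$ with $Z_s>0$, if there are any. At such a time, $F_{s+1}$ lies between $Y_s$ and $Y_{s+1}$. Summing the identity gives

$$2\sum_{\alpha\le s<\beta}Z_s\le\operatorname{osc}Y+\sum_{s=s_1+1}^{s_2}|F_{s+1}-F_s|+\Big|\sum_{s=s_1}^{s_2}\chi_s(Y_{s+1}-Y_s)\Big|.$$

The middle term is at most $|F_{s_2+1}-F_{s_1+1}|+2\varsigma_{\mathcal J}\le\operatorname{osc}Y+2\varsigma_{\mathcal J}$.

Define $\chi_s'$ like $\chi_s$, but with $F_s$ in place of $F_{s+1}$ when $I_s\le j$. Then $\chi'_s$ is known at time $s$, and it equals $\chi_s$ on $[\alpha,\beta)$ except possibly at the last step. With $Y'_s=\sum_{s'<s}\chi'_{s'}(Y_{s'+1}-Y_{s'})$, we obtain

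$$2\sum_{\alpha\le s<\beta}Z_s\le4\operatorname{osc}Y+\operatorname{osc}Y'+2\varsigma_{\mathcal J}.$$

By Doob's inequality, each oscillation has expectation at most

$$4\Big(\mathbb E\sum_{\alpha\le s<\beta}(\mathcal M_{s+1}-\mathcal M_s)^2\Big)^{1/2}+\mathbb E\sum_{\alpha\le s<\beta}|e(I_s,X_s)|.$$

Sum over the runs, apply the Cauchy–Schwarz inequality, and use (8) and (9). ∎

### B.4. First and Second Order Bounds

Given a bounded $f$, define $w_i^f=R^if$ for $i\le j$ and $w_i^f=P^{i-j}R^jf$ for $i\ge j$. This sequence has $e=0$. If $\|f\|_\infty\le1$, then (7) gives $\|\Delta^kw^f_i\|_\infty\le(2/h)^k$ for $i\ge j$.

Let $\xi$ vanish for $x\notin c$, have zero row integrals, and satisfy $\|\xi\|_*\le\delta$. Define a signed measure $G_\mu[\xi]$ by

$$G_\mu[\xi](f):=\mathbb E_{t+j,\mu}\sum_{s<T}\xi w^f_{I_{s+1}}(X_s).$$

It has a density and is linear in $\xi$.

**Lemma 3.** *There is a constant $C_1\ge1$ such that, with $\rho=C_1\delta\sqrt K$,*

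$$|G_\mu[\xi](f)|\le\rho\|f\|_{L^2(\mu Q)}+C_1\delta\varsigma\|f\|_\infty. \tag{10}$$

*If $P'=P+\xi$ is a Markov kernel and $\rho\le1/8$, then*

$$\|\mu Q'-\mu Q-G_\mu[\xi]\|_1\le16\rho^2+2C_1\delta\varsigma. \tag{11}$$

*Proof.* For regular $w$, put $S_{i,\mu}(w)=\mathbb E_{i,\mu}\sum_{s<T}|\xi w_{I_{s+1}}(X_s)|$. By (5), $\mu P^s(c)\le a^{-d}(\mu P^d)P^s(c')$, where $d=d(c,c')$. The countdown is independent of $X$, so (6) and Lemma 2 yield

$$S_{i,\mu}(w)\le C\delta\sum_{c'}4^{-d}\Big(\sqrt{K\,\mathbb E_{i,\mu P^d}\mathcal M_T^2}+\mathbb E_{i,\mu P^d}\mathcal V+\varsigma\Big). \tag{12}$$

Choose $C_1\ge\max\{1,C\sum_{c'}2^{-d}\}$, and assume by scaling that $\|f\|_\infty=1$. For $w=w^f$ and $i=t+j$, we have $\mathcal V=0$ and, by (7),

$$\mathbb E_{i,\mu P^d}\mathcal M_T^2\le\mu P^dQ(f^2)\le2^d\mu Q(f^2).$$

This proves (10). Let $S(w)=\sup_{i\le t+j,\,\mu}S_{i,\mu}(w)$, which is finite because $\mathbb ET<\infty$. Since $\mathbb E\mathcal M_T^2\le1$ for $w^f$ from every initial condition, (12) also gives $S(w^f)\le2\rho$.

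Let $w'$ be the sequence built from $f$ and $P'$, and set $W=w'-w^f$. Then $W$ is regular and $W_0=0$. Its drift under $P$ is $e(i,x)=-\mathbb E[\xi w'_{I_1}(x)\mid I_0=i]$. Optional stopping gives

$$\mu W_i=\mathbb E_{i,\mu}\sum_{s<T}\xi w'_{I_{s+1}}(X_s). \tag{13}$$

Put $B=S(w')\le2\rho+S(W)$. For the sequence $W$ and every initial condition, $|Y_0|\le B$ and $\mathbb E\mathcal V\le B$. Expanding the square and using the Markov property gives $\mathbb E\mathcal V^2\le2B^2$. As $Y_T=0$, it follows that $\mathbb E\mathcal M_T^2\le9B^2$. By (12),

$$S(W)\le4\rho B+C_1\delta\varsigma\le8\rho^2+\tfrac12S(W)+C_1\delta\varsigma.$$

Finally, (13) with $i=t+j$ shows that $|\mu Q'f-\mu Qf-G_\mu[\xi](f)|\le S(W)$. This proves (11). ∎

## C. Proof of Theorem 2

Take $\varsigma=1$ and $\delta=\|P'-P\|_*$. Pass from $P$ to $P'$ by replacing the rows in one cell at a time. Every intermediate kernel is $a$-local.

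If $\rho\le1/8$, Lemma 3 shows that each replacement changes $Q$ by at most $6\rho$ in norm. Otherwise the change is at most $2\le16\rho$. Thus $\|Q'-Q\|\le16N\rho$.

For $t\le t_0$, telescoping gives $\|P'^t-P^t\|\le Ct_0\delta$. Lemma 1 covers the remaining times, so

$$\Theta\le Ct_0\delta+48N\rho+\Theta/2.$$

The result follows from $t_0\le CN\log N$ and $\rho\le C\delta\sqrt N\log N$. ∎

## D. Proof of Theorem 3

Take $\varsigma=\delta$. Then $k\le C\log(1/\delta)$ and $C_1\delta\varsigma\le\rho^2$. We may assume that $\rho\le1/8$, since otherwise the claimed bound exceeds $2$ for a suitable $C$.

• *A fixed initial law and horizon.* Fix $\mu$, $t\ge t_0$ and $j$. Enumerate the cells, and let $P_l=P+\xi_1+\dots+\xi_l$. Let $q_l$ be the density of $\mu Q$ built from $P_l$. It is positive because $t\ge L$.

Let $g_l$ be the density of $G_\mu[\xi_l-\mathbb E\xi_l]$, with base kernel $P_{l-1}$. It has mean zero given $\xi_1,\dots,\xi_{l-1}$. By (10), $\|G_\mu[\mathbb E\xi_l]\|_1\le2\rho^2$. Lemma 3 therefore gives

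$$\|q_l-q_{l-1}-g_l\|_1\le20\rho^2,\qquad\Big|\int g_lf\Big|\le2\rho\|f\|_{L^2(q_{l-1})}+2\rho^2\|f\|_\infty. \tag{14}$$

The second bound yields a decomposition

$$g_l=q_{l-1}g'+g'',\qquad\|g'\|_{L^2(q_{l-1})}\le2\rho,\quad\|g''\|_1\le2\rho^2 .$$

Indeed, the functions of this form make up the sum of a weakly compact convex set and a closed ball in $L^1$. That sum is closed and convex, and (14) says that no bounded $f$ separates $g_l$ from it.

Define

$$s_l=\sqrt{q_0^2+(q_l-q_0)^2},\qquad\Psi_l=\int(s_l-q_0),\qquad\phi_l=\frac{q_l-q_0}{s_l}.$$

We have $|\phi_l|\le1$ and $q_l\le\sqrt2s_l$. The identity $(q_l-q_0)^2=(s_l-q_0)(s_l+q_0)$ gives

$$\|\phi_l\|^2_{L^2(q_l)}\le2\sqrt2\,\Psi_l,\qquad\|q_l-q_0\|_1^2\le\Psi_l(\Psi_l+2). \tag{15}$$

By concavity of the square root, for any function $z$,

$$\sqrt{q_0^2+(q_{l-1}-q_0+z)^2}\le s_{l-1}+\phi_{l-1}z+\frac{z^2}{2s_{l-1}}.$$

Apply this with $z=q_{l-1}g'$, and bound the rest of $q_l-q_{l-1}$ in $L^1$. We obtain

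$$\Psi_l\le\Psi_{l-1}+\int g_l\phi_{l-1}+C\rho^2 .$$

The integrals are martingale differences. By (14) and (15), they are bounded in absolute value by $C(\rho\sqrt{\Psi_{l-1}}+\rho^2)$.

Let $u\ge1$ and $\psi=C_2N\rho^2u$, with $C_2$ a large constant. Stop when $\Psi_l$ first exceeds $\psi$. If that happens, the stopped martingale exceeds $\psi/2$, although its increments are at most $C\rho\sqrt\psi$. Azuma's inequality bounds the probability of this event by $e^{-u}$. By (15) and the trivial bound $\|q_N-q_0\|_1\le2$,

$$\mathbb P\Big\{\|\mu(Q'-Q)\|_1>C\rho\sqrt{Nu}\Big\}\le e^{-u}. \tag{16}$$

• *All initial states and horizons.* Since $p$ is Lipschitz and $N\le1/\delta$, the laws $P(x,\cdot)$ have an $L^1$ $\delta$-net $\mathcal N$ of size at most $\delta^{-C}$.

Put $t_1=\max\{t_0,\lceil L+La^{-L}\log(4/\delta)\rceil\}$. Doeblin's bound shows that the $t$-th and $t_1$-th powers of any $a$-local kernel differ by at most $\delta$ when $t\ge t_1$. Let $\mathcal T$ consist of $t_1$ and the integers $\lceil t_0(1+\delta/\Lambda)^i\rceil\le t_1$, $i\ge0$. Then $|\mathcal T|\le\delta^{-C}$. By Theorem 1, each $t\ge t_0$ has a $t'\in\mathcal T$ such that the $t$-th and $t'$-th powers of every $a$-local kernel differ by at most $\delta$.

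Use $P'^{t+1}-P^{t+1}=(P'-P)P'^t+P(P'^t-P^t)$ for $t\ge t_0$, and telescoping for earlier times. Lemma 1 gives

$$\Theta\le Ct_0\delta+3\max_{\mu\in\mathcal N,\ t\in\mathcal T,\ j\in\{k,2k\}}\|\mu(Q'_{t,j}-Q_{t,j})\|_1+\Theta/2.$$

Apply (16) with $u=C\log(1/\delta)$ and take a union bound. The result follows from $t_0\le CN\log(1/\delta)$ and $\rho\le C\delta\sqrt N\log(1/\delta)$. ∎

## E. Proof of Theorem 4

Let $\xi=P'-P$ and $P_\theta=P+\theta\xi$ for $\theta\in[0,1]$. These kernels are $a$-local. Fix a bounded $g\ge0$, and let $w$ be a bounded solution of $(I-P_\theta)w=g-\pi_\theta g$. The identity $(\pi_{\theta'}-\pi_\theta)g=(\theta'-\theta)\pi_{\theta'}\xi w$, valid for all bounded $g$, shows that $\pi_\theta$ is continuous in $\theta$ and that $\partial_\theta\pi_\theta g=\pi_\theta\xi w$.

Fix a cell $c$. Put $v=w-\nu_cw$, and let $\chi\in\{-1,1\}$ be its sign. As in (9),

$$P_\theta|v|-|v|-\chi\,(P_\theta w-w)\ge a\,\omega_c(w)\mathbf 1_c.$$

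Integration against $\pi_\theta$ gives $a\pi_\theta(c)\omega_c(w)\le2\pi_\theta g$. By (5), $\pi_\theta(c)\le a^{-d(c,c')}\pi_\theta(c')$. Hence (6) implies

$$|\pi_\theta\xi w|\le C\delta\sum_{c'}\pi_\theta(c')\omega_{c'}(w)\le CN\delta\,\pi_\theta g.$$

Integrating in $\theta$ proves the bound on $\pi'/\pi$.

Let $\mathcal E_c=\int_c\int\pi(x)p(x,y)(f(x)-f(y))^2\,\mathrm dy\,\mathrm dx$. Join $c$ to $c'$ by a shortest chain $c_0,\dots,c_d$, and choose independent uniform points $z_i\in c_i$. For $x\in c$,

$$(f(x)-f(z_d))^2\le(d+1)\Big[(f(x)-f(z_0))^2+\sum_{i<d}(f(z_i)-f(z_{i+1}))^2\Big].$$

On $c_i$, we have $\pi\ge a\pi(c_i)\ge a^{i+1}\pi(c)$. Averaging therefore gives

$$\int_c\int_{c'}\pi(x)(f(x)-f(y))^2\,\mathrm dy\,\mathrm dx\le2(d+1)a^{-d-2}\sum_{c'':\,d(c,c'')\le d}\mathcal E_{c''}.$$

Multiply by $\delta(a/8)^d$ and sum over $c,c'$ to obtain

$$\iint\pi(x)|\xi(x,y)|(f(x)-f(y))^2\,\mathrm dx\,\mathrm dy\le C\delta\,\mathcal E(f).$$

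Together with the bound on $\pi'/\pi$, this yields $\mathcal E'\le e^{CN\delta}\mathcal E$. Exchanging $P$ and $P'$ gives the reverse comparison. The Rayleigh quotients, and hence their min–max values, agree within a factor $e^{CN\delta}$. ∎

## F. Proof of Theorem 5

• *The true density.* We use the following classical estimates. Under Assumption 1, the time-$t$ transition density on $\mathbb R^n$, $t\le\tau$, lies between $C^{-1}t^{-n/2}e^{-C|x-y|^2/t}$ and $Ct^{-n/2}e^{-|x-y|^2/(Ct)}$ (Aronson, 1967). Its spatial derivatives of any fixed order $i$ obey the upper bound with an extra factor $t^{-i/2}$ (Friedman, 1964, Chapter 9). Summing over periods gives

$$p\ge2a\ \text{ when }d\le1,\qquad p\le Ce^{-d^2/C},\qquad\|p\|_{C^r}\le C. \tag{17}$$

We also need to compare nearby values of $p$. Let $X$ be a diffusion as in Assumption 1, let $V$ be smooth and bounded with bounded derivatives, and let $g\ge0$ be bounded. Put

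$$\Gamma=g(X_{\tau/2})\exp\Big(\int_0^{\tau/2}V(X_s)\,\mathrm ds\Big),\qquad u(x)=\mathbb E_x\Gamma .$$

The Bismut formula (Elworthy & Li, 1994) states that $\nabla u(x)=\mathbb E_x[\Gamma H]$, where the weight $H$ has bounded moments of all orders. Hölder's inequality gives $|\nabla u|\le C\|g\|_\infty^{1/r}u^{1-1/r}$.

By the Chapman–Kolmogorov equation, $p(\cdot,y)$ has this form with $V=0$. So does $p(x,\cdot)$, since the adjoint generator is a diffusion generator plus a smooth bounded potential. Thus $p^{1/r}$ is $C$-Lipschitz. If $B$ is a product of two mesh cubes and $(x,y)\in B$, then

$$\sup_Bp\le C\big(p(x,y)+J^{-r}\big)\le C\big(p(x,y)+1/m\big). \tag{18}$$

• *Estimation in one cell.* By enlarging the constant in the theorem, we may assume that $m\ge N^2$ and that $m$ is large. Put $v=J^{2n}(\log m)/m\le Cm^{-1+\epsilon}\log m$.

The mean $\mathbb E\widetilde p$ is the orthogonal projection of $p$ onto $\mathcal H\otimes\mathcal H$. Taylor's theorem gives $|\mathbb E\widetilde p-p|\le CJ^{-r}\le C/m$.

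On each box $B$, expand $\widetilde p$ in tensor Legendre polynomials with mean square one on $B$. Each coefficient is an average of $m$ independent terms, bounded by $CJ^{2n}$ and with variance at most $CJ^{2n}\sup_Bp$. At most $m^2$ coefficients involve a given starting cell $c$. Bernstein's inequality and (18) show that, with probability at least $1-m^{-4}$,

$$|\widetilde p-p|\le C(\sqrt{pv}+v)\quad\text{on }c\times\mathbb X. \tag{19}$$

By (17), we can choose $\ell=C\sqrt{\log m}$ so that $(8/a)^dp\le m^{-5}$ for $d>\ell$. Let $\mathcal G_c$ be the event that (19) holds and that no pair starting in $c$ has $d(x_i,x_i^+)>\ell$. This event depends only on the samples from $c$, and $\mathbb P(\mathcal G_c)\ge1-m^{-3}$.

On $\mathcal G_c$ and for $x\in c$, we have $\widehat p=0$ when $d>\ell$. Moreover, (19) implies $\widetilde p\ge-Cv$, so clipping changes $\widetilde p$ by only $O(v)$. Expanding the denominator in (2) gives, for $d\le\ell$,

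$$\widehat p-p=\Big[(\widetilde p-p)-p\int_{d(x,z)\le\ell}(\widetilde p-p)(x,z)\,\mathrm dz\Big]+O(\ell^{2n}v).$$

The bracket is $O(\ell^n\sqrt v)$ on $\mathcal G_c$. It has expectation $O(\ell^n/m)$ and is always $O(\ell^nJ^{2n})$. Its expectation restricted to $\mathcal G_c$ is therefore $O(\ell^nv)$.

Define $\xi_c=\mathbf 1_{\mathcal G_c}\mathbf 1_c(x)(\widehat p-p)$. These kernels are independent. Since $(8/a)^\ell=m^{o(1)}$, the choice $\delta=m^{-1/2+3\epsilon/4}$ gives, for large $m$,

$$\|\xi_c\|_*\le C(8/a)^\ell\ell^n\sqrt v\le\delta,\qquad\|\mathbb E\xi_c\|_*\le C(8/a)^\ell\ell^{2n}v\le\delta^2.$$

• *Conclusion.* The condition $\eta\le1$ ensures that $\delta\le\min\{a,1/N\}$. Thus $P+\sum_c\xi_c$ is an $a$-local Markov kernel, and it equals $\widehat P$ when all $\mathcal G_c$ occur. Theorems 3 and 4 give the first two claims, with failure probability at most $Nm^{-3}+\delta^8\le1/m$. On the same event, the number of nonzero coefficients is at most $N(2\ell+1)^n(rJ)^{2n}\le CNm^{2\epsilon}$. ∎

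## G. Proof of Theorem 6

• *A diffusion on a circle.* Let $D$ be large and $\ell=\log D$. Choose smooth $D$-periodic functions $\vartheta$ and $U$ as follows.

The function $\vartheta$ takes values in $[1/D,1/\ell]$. It equals $1/D$ on $[1,D/4-1]$ and $1/\ell$ on $[D/4,D]$.

Fix a smooth $\psi$, supported in $[1,4]$, with $0\le\psi\le3/2$ and $\psi=3/2$ on $[2,3]$. On $[0,D]$, let

$$U(x)=\ell\sum_{0\le i<\lfloor D/(16\ell)\rfloor}\psi\Big(\frac{x-D/2}{\ell}-4i\Big).$$

Then $U$ is supported in $[D/2,3D/4]$ and $e^U\le D^{3/2}$.

For $\theta\in[0,1/D]$, put $b_\theta=\vartheta-U'+\theta$. All derivatives of $b_\theta$ can be bounded independently of $D$. Consider $\mathrm dX_t=b_\theta(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ on $\mathbb R$, started at zero. Define the periodic functions

$$u_\theta(y)=\int_{-\infty}^ye^{-\int_z^yb_\theta}\,\mathrm dz,\qquad v_\theta(y)=2\int_{-\infty}^yu_\theta(z)^2e^{-\int_z^yb_\theta}\,\mathrm dz.$$

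They solve $u_\theta'+b_\theta u_\theta=1$ and $v_\theta'+b_\theta v_\theta=2u_\theta^2$, and both decrease in $\theta$. Put $T_\theta=\int_0^Du_\theta$ and $\Sigma_\theta=\int_0^Dv_\theta$. We claim that

$$C^{-1}D^{5/2}\ell\le T_\theta\le CD^{5/2}\ell,\qquad\Sigma_\theta\le CD^4\ell^3,\qquad-\partial_\theta T_\theta\ge D^3/C. \tag{20}$$

Let $w(y)=\int_{-\infty}^ye^{-\int_z^y\vartheta}\,\mathrm dz$. Then $w\le D$ everywhere, and $w\le\ell+De^{-D/(8\ell)}\le2\ell$ on $[3D/8,3D/4]$. The bound $u_\theta\le e^Uw$ gives the upper bound on $T_\theta$. It also gives

$$v_\theta(y)\le2e^{U(y)}\int_{-\infty}^ye^{U(z)}w(z)^2e^{-\int_z^y\vartheta}\,\mathrm dz.$$

Since $e^Uw^2\le D^2$, we have $v_\theta\le2D^3$ outside $[D/2,3D/4]$. Inside that interval, splitting the integral at $3D/8$ gives

$$v_\theta\le2D^{3/2}\big(4\ell^3D^{3/2}+D^3e^{-D/(8\ell)}\big)\le CD^3\ell^3.$$

For the lower bound on $T_\theta$, take $y$ on the top of a bump and $z$ in the interval of length $\ell$ preceding that bump, where $U=0$. Each bump contributes at least $\ell^2D^{3/2}/C$. Finally,

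$$-\partial_\theta T_\theta=\int_0^D\int_{-\infty}^y(y-z)e^{-\int_z^yb_\theta}\,\mathrm dz\,\mathrm dy.$$

Restricting to $1\le z\le y\le D/4-1$ completes the proof of (20).

• *Reversing the phase.* Let $S_\theta(x)=\int_0^xu_\theta$ and $V_\theta(x)=\int_0^xv_\theta$. By Itô's formula, $S_\theta(X_t)-t$ is a centered martingale with variance $\mathbb E_\theta V_\theta(X_t)$. Periodicity and positivity of $u_\theta,v_\theta$ give $V_\theta\le\Sigma_\theta(S_\theta/T_\theta+2)$. The variance is therefore at most $\Sigma_\theta(t/T_\theta+2)$.

The function $\varphi_\theta=\exp(2\pi\mathrm iS_\theta/T_\theta)$ is $D$-periodic. By (20),

$$\big|\mathbb E_\theta\varphi_\theta(X_t)-e^{2\pi\mathrm it/T_\theta}\big|\le C\sqrt{\frac\ell D\Big(\frac t{T_\theta}+2\Big)}. \tag{21}$$

Choose $t\in\tau\mathbb N$ so that $k:=t/T_0$ lies in $[c_0D/\ell,2c_0D/\ell]$. For a small constant $c_0$ and large $D$, the right side of (21) is at most $0.1$ for all $\theta\in[0,1/D]$. Also, $t\le D^4$.

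By (20), there is $\theta_*\le CD^{-3/2}\ell^2$ with $T_0-T_{\theta_*}=T_0/(2k+1)$. Equivalently, $t/T_{\theta_*}=k+1/2$. On $[0,D]$ we have $0\le S_0-S_{\theta_*}\le T_0-T_{\theta_*}$, so $\|\varphi_0-\varphi_{\theta_*}\|_\infty\le2\pi/k\le0.1$. Thus

$$\big|\mathbb E_0\varphi_0(X_t)-\mathbb E_{\theta_*}\varphi_0(X_t)\big|\ge1.7. \tag{22}$$

• *Embedding in the torus.* For $n=1$, take $D=L$. For $n\ge2$, put $r_0=10\log N$. Place in $\mathbb X$ a cubic grid, as large as fits, with an even number of vertices per side and with spacing a large constant multiple of $r_0$. Take a Hamiltonian cycle of this grid and round its corners with a fixed, rescaled smooth template. This gives a closed curve of length $D\asymp N/r_0^{n-1}$, with an embedded tubular neighborhood of radius $2r_0$.

Take a parallel normal frame and spread its holonomy evenly along the curve. This parametrizes the tube by $(x,z)\in(\mathbb R/D\mathbb Z)\times\{|z|<2r_0\}$. The parametrization and its inverse have derivatives of each positive order bounded independently of $L$.

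In these coordinates, let $x$ follow the circle diffusion and, independently,

$$\mathrm dz=-\frac{z}{\sqrt{1+|z|^2}}\,\mathrm dt+\sqrt2\,\mathrm dB'.$$

On $r_0\le|z|\le2r_0$, interpolate smoothly between this generator and the Laplacian, which we use outside the tube. The resulting diffusions satisfy Assumption 1 for a fixed sequence $(A_i)$. They have the same diffusion matrix, and their drifts differ by at most $C|\theta-\theta'|$.

The generator of $z$ applied to $\exp(\frac12\sqrt{1+|z|^2})$ is bounded above by $C$. From $z=0$, the probability of reaching $|z|=r_0$ by time $t$ is thus at most $C(1+t)e^{-r_0/2}\le0.01$. Writing $P_\theta$ for the lag-$\tau$ kernels, (22) yields

$$\big\|P_0^{t/\tau}-P_{\theta_*}^{t/\tau}\big\|\ge\frac32,\qquad\theta_*^2\le CN^{-3}(\log N)^{3n+1}. \tag{23}$$

Duhamel's formula and the Gaussian estimates quoted in Appendix F give $\|P_0-P_{\theta_*}\|_*\le C\theta_*$. This proves the assertion about Theorem 2.

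• *Testing.* Divide $[0,\theta_*]$ into $\lfloor1/(2\eta)\rfloor$ equal intervals. By (23), the endpoints $\theta,\theta'$ of one of them satisfy

$$\big\|P_\theta^{t/\tau}-P_{\theta'}^{t/\tau}\big\|\ge3\eta,\qquad|\theta-\theta'|\le4\eta\theta_*.$$

The learner distinguishes these two systems with success probability at least $2/3$ under each. By Pinsker's inequality, the relative entropy between its two observation laws is at least $2/9$.

By Girsanov's theorem, each observed path contributes at most $C\eta^2\theta_*^2$, whatever its starting point. The chain rule for relative entropy gives $CM\eta^2\theta_*^2\ge2/9$. Substituting (23) completes the proof. ∎
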